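# A Fixed Patch of Pixels Identifies Every Nondegenerate Volume in Cryo-EM With Continuously Distributed Imaging Parameters

Claude

*Autonomous unpublished manuscript*

**We prove a recovery guarantee for single-particle cryo-EM on a finite detector. The distribution of 76 fixed pixels, at any spacing, determines a nonnegative, compactly supported volume up to isometry, provided that its moments satisfy an explicit nondegeneracy condition. Every nonzero voxel array and every noncollinear model with identical radial atoms qualifies. No finite-dimensional model of the volume is assumed. We use point samples of the linear image model, with a circular aperture, nonzero spherical aberration, and a radial envelope with polynomial logarithm. The pose, shift, and astigmatic defocus must have a joint density. This density and the microscope constants may be unknown. The additive noise may have any known law, or an unknown law in a class that contains all centered Gaussians. For all volumes, degenerate or not, the same 76 pixels preserve the total-variation distance between the distributions of noiseless continuous images. Eight pixels do not suffice, and nondegeneracy cannot simply be omitted.**

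Reconstruction by distribution matching looks for a volume whose simulated images have the same law as the recorded ones. The approach is justified only if this law determines the volume. Gupta, McCann, Donati, and Unser stated such a guarantee for CryoGAN [1, Theorem 1], building on Panaretos [2]. They assume known laws for the poses, shifts, contrast transfer functions (CTFs), and noise, together with nonvanishing conditions on the last two.

Their statement concerns vectors of pixels, but their proof compares functions on the whole plane. Sampling discards infinitely many degrees of freedom, so distinct families of continuous images could have the same samples. The difficulty is greater when the imaging laws are unknown, since a wrong volume can then be compensated by wrong poses, shifts, and defoci.

We show that a detector of fixed size excludes this. The starting point is that rotating an image about a pixel leaves the value at that pixel unchanged. On enough pixels, this relation singles out the directions along which the image is being translated. Following them recovers the image between the pixels.

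## RESULTS

### Recovery From a Fixed Patch

Theorem 1 gives the guarantee announced above, for nondegenerate volumes in the model (1)–(3) and imaging parameters with a density. It strengthens [1, Theorem 1] in four ways.

1. **Detector.** It uses 76 pixels, whatever the size and complexity of the volume. There is no Nyquist condition, and the patch need not cover the particle.
2. **Imaging parameters.** The competing model may use any joint law of poses, shifts, and defoci, and a different microscope. There is no condition on the zeros of the CTFs.
3. **Noise.** A known noise law may be arbitrary. Centered Gaussian noise may have an unknown covariance.
4. **Volumes.** Uniqueness holds among all nonnegative, compactly supported measures.

If both models have parameter densities and share a shift law that is independent of the pose, the ambiguity reduces to a rotation or reflection, as in [1]. Corollary 2 treats finite mixtures of nondegenerate conformations. Theorem 6, on total variation, needs no nondegeneracy.

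### Limits of the Guarantee

For a given nondegenerate volume and microscope, 23 of the 76 pixels suffice (Theorem 7). No set of at most eight pixels works for all nondegenerate volumes (Proposition 13).

Proposition 12 gives two dumbbells of different lengths whose projections have the same law under one bounded pose density. Hence the conclusion of [1, Theorem 1] can fail for a radial basis function. The mutual singularity asserted in [1, Theorems 2 and 4] and [2, Theorem 3.1] also needs an additional hypothesis. We use none of these results.

## DISCUSSION

Under the assumptions of Theorem 1, a distribution-matching method may learn the imaging laws together with the volume without creating false exact solutions. The random shifts, usually treated as a nuisance, are what allows a finite detector to behave like a continuous one.

The guarantee concerns exact distributions. Its proof uses analytic continuation and gives no stability estimate, so it is not a recommendation to crop real data.

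### Roadmap for Future Work

We do not determine the smallest sufficient number of pixels, which lies between 9 and 76. We do not classify the degenerate volumes that remain identifiable. Our argument also leaves open pixels that integrate over squares and parameter laws without a density, such as those with exactly zero astigmatism.

## ONLINE METHODS

### Image Formation Model

A *volume* is a nonzero, finite, nonnegative measure $f$ on $\mathbb R^3$ with compact support. Its Fourier transform $F(\xi)=\int e^{-i\xi\cdot x}f(dx)$ is entire of exponential type. Two volumes are *congruent* if an isometry maps one to the other. We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^3$.

The imaging parameters are
$$z=(R,t,D)\in Z=SO(3)\times\mathbb R^2\times\mathrm{Sym}_2(\mathbb R),$$
where $R$ is the pose, $t$ is the shift, and $D$ encodes the two defoci and the astigmatism angle. The space $Z$ is a connected analytic manifold of dimension 8. Densities and null sets refer to the product of Haar and Lebesgue measures.

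A *microscope* consists of

- an aperture radius $0<\Omega<\infty$;
- a real polynomial $B$ with $B(0)=0$;
- a phase $\kappa_0\in\mathbb R$, which accounts for amplitude contrast;
- a real spherical-aberration constant $\kappa\ne0$.

The CTF and the noiseless image are
$$\hat C_D(\omega)=\mathbf 1_{|\omega|\le\Omega}\,e^{-B(|\omega|^2)}\sin\chi(\omega),\qquad \chi(\omega)=\kappa_0+\omega^TD\omega+\kappa|\omega|^4,\tag{1}$$
$$u_z(x)=\frac1{4\pi^2}\int_{\mathbb R^2}\hat C_D(\omega)F(R\omega)e^{i\omega\cdot(x-t)}\,d\omega.\tag{2}$$
Up to a constant gain, this is the model of [1] with polynomial $B$ and $\kappa\neq0$. The function $u_z(x)$ is real, bounded, and analytic in $(z,x)$.

Fix any pixel spacing $h>0$. The measurement is
$$Y=u_z|_S+n,\qquad S=\{hm:\ m\in\mathbb N_0^2,\ (m_1+1)(m_2+1)\le23\},\tag{3}$$
where the noise $n$ is independent of $z$. The patch $S$ has $\sum_{k=1}^{23}\lfloor23/k\rfloor=76$ points and fits in a $23\times23$ block. Our guarantees therefore also hold for every detector that contains such a block.

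### Mathematical Framework

Let $\bar x$ be the centroid of $f$, and let $\mu_j(\xi)=\int(\xi\cdot(x-\bar x))^jf(dx)$. We call $f$ *nondegenerate* if
$$\det\big(\xi,\nabla\mu_j(\xi),\nabla\mu_k(\xi)\big)\not\equiv0\quad\text{for some }j,k.\tag{4}$$
Equivalently, two of the $\mu_j$ are local coordinates somewhere on the unit sphere. This condition is stable under small changes of the moments, and it allows finite symmetry groups (see Proposition 11).

We compare $f$ with a second volume $g$, whose Fourier transform is $G$. Primes mark the other quantities of the second model.

### Related Works

**Continuous detectors.** Goncharov [4] recovers orientations from projections of asymmetric particles. Kurlberg and Zickert [5] prove uniqueness, including handedness, in a model with Ewald curvature. They use continuous images, a known CTF, a dense set of poses, and generic moment conditions. Multi-CryoGAN [3] extends distribution matching to heterogeneous samples. The last step in the proof of Theorem 7 is a local version of the classical arguments by moments and common lines. Our main contribution is the preceding passage from pixels to continuous images.

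**Low-order moments.** Three moments determine generic volumes under uniform poses in a spherical-shell model with a shell-separation condition [6]. Two moments suffice generically for two datasets, one uniform and one with an unknown low-pass pose law [7]. These results control the moment order, which ours does not, but they concern bandlimited models.

**Few samples.** In one-dimensional multi-reference alignment, $L$ samples per observation identify signals of length of order $L^2$ [8]. Finitely many measurements also suffice for identifiable finite-dimensional analytic inverse problems [9], in the spirit of delay embeddings [10]. In these works the number of samples grows with the dimension of the unknown. We know of no earlier cryo-EM guarantee in which it is an absolute constant.

**Tools.** Removing the noise first is the plan of [1]. Growth conditions on entire characteristic functions are used to remove unknown noise in [11]. Lemma 3 is a classical theorem of Borel. The selection of pixels in Proposition 8 adapts the standard-monomial argument from Gröbner bases to shift operators.

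## SUPPLEMENTARY MATERIALS

### Theoretical Recovery Guarantee

We repeatedly use the following consequence of Hadamard's factorization theorem.

**(H)** Two nonzero entire functions of exponential type on $\mathbb C$ with the same zeros, counted with multiplicity, differ by a factor $e^{a+b\zeta}$.

**Theorem 1.** *Let $Y$ and $Y'$ be generated by (1)–(3) from volumes $f$ and $g$, through possibly different microscopes. Assume that*

1. *$f$ is nondegenerate;*
2. *$z$ has a density, while the law of $z'$ is arbitrary;*
3. *either (a) $n$ and $n'$ have the same law, or (b) both are centered, have all exponential moments, and have characteristic functions without complex zeros.*

*If $Y$ and $Y'$ have the same law, then $f$ and $g$ are congruent.*

*Suppose in addition that $z'$ has a density, that $t$ and $t'$ have the same law, and that the shift is independent of the pose in each model. Then $g$ is the image of $f$ under an element of $O(3)$.*

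*Proof.* Assumption 3(b) covers Gaussian vectors and linear combinations of independent Poisson variables, once centered. Congruent volumes produce the same set of images, so the first conclusion is the strongest possible. We proceed in three steps, using Lemma 4 and Theorems 6 and 7 below.

*Step 1: Removal of the noise.* Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of the two noiseless patches. They are entire of exponential type because the patches are bounded, and $\varphi\varphi_n=\tilde\varphi\varphi_{n'}$.

In case (a), $\varphi=\tilde\varphi$ near the origin, hence everywhere. In case (b), the functions $\zeta\mapsto\varphi(\zeta v)$ and $\zeta\mapsto\tilde\varphi(\zeta v)$ have the same zeros for each real $v$. They have the same value and derivative at $0$, since the noises are centered. By (H), they coincide. In both cases the noiseless patches have the same law.

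*Step 2: Congruence.* The patch $u_z|_S$ thus lies almost surely in the set of noiseless patches of $g$. Since $z$ has a density, Theorem 7 shows that $f$ and $g$ are congruent.

*Step 3: Removal of the translation.* Under the additional assumptions, Theorem 6 shows that the continuous images have the same law. By Lemma 4, an image determines its shifted projection. This map is Borel, being continuous on the image of each compact set of parameters.

Let $P$ be the projection recentered at its centroid, and let $c$ be the centroid of the unshifted projection. Then $(P,c+t)$ has the same law in both models. For every bounded measurable $\Theta$, the product
$$\mathbb E[\Theta(P)e^{is\cdot c}]\ \mathbb E[e^{is\cdot t}]$$
is therefore the same in both. The second factor is common and is nonzero for small $s$. The first is entire in $s$ because $c$ is bounded. Hence $(P,c)$, and with it the unshifted projection, has the same law for $f$ and $g$.

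The same then holds for $f+L\delta_0$ and $g+L\delta_0$. The determinant (4) for $f+L\delta_0$ is rational in $L$ and nonzero at $L=0$. We can thus choose $L$ larger than both masses such that $f+L\delta_0$ is nondegenerate. Theorem 7, applied with a common microscope, gives an isometry between the augmented volumes. It fixes the origin, which is the only atom of mass at least $L$. It is therefore linear and maps $f$ to $g$. ∎

**Corollary 2.** *Consider two finite mixtures of pairwise noncongruent volumes, $(f_i)$ and $(g_j)$, with positive weights $w_i$ and $w'_j$. Assume that each $f_i$ is nondegenerate and has its own parameter density, and that the noise satisfies Assumption 3. If the measurements have the same law, then the components and weights agree up to congruence and relabeling.*

*Proof.* By Step 1, the noiseless laws coincide. The set of patches of $g_j$ has probability at least $w'_j$. By Theorem 7, only a component $f_i$ congruent to $g_j$ can give mass to this set. There is thus exactly one such index $i(j)$, and $w'_j\le w_{i(j)}$. The map $j\mapsto i(j)$ is injective and both sets of weights sum to one, which proves the claim. ∎

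### Recovery Guarantee for Noiseless Patches

#### Notations and Preliminaries

Translating a volume amounts to an analytic change of variables in $Z$ that preserves the reference measure. Throughout this section, all volumes therefore have centroid $0$.

**Lemma 3 (Borel).** *Let $A_j$ be finitely many entire functions of exponential type on $\mathbb C^2$. Let $P_j$ be polynomials with $\deg(P_j-P_k)\ge2$ for $j\ne k$. If $\sum_jA_je^{P_j}=0$, then every $A_j$ is zero.*

*Proof.* Restriction to generic lines reduces the claim to one variable. Take a counterexample with the fewest terms, necessarily at least two, and normalize $P_1=0$. The operator $A_1\frac d{d\zeta}-\frac{dA_1}{d\zeta}$ removes the first term and gives a shorter relation of the same kind. By minimality, it annihilates $A_2e^{P_2}$. Thus $A_2e^{P_2}$ is a constant multiple of $A_1$, contradicting (H). ∎

In particular, if $A_1\cos\chi+A_2\sin\chi=0$ with $A_1,A_2$ of exponential type, then $A_1=A_2=0$.

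**Lemma 4.** *If $u_z=u'_{z'}$ on $\mathbb R^2$, then $F(R\omega)e^{-i\omega\cdot t}=G(R'\omega)e^{-i\omega\cdot t'}$ for all $\omega\in\mathbb R^2$.*

*Proof.* Call the two sides $A$ and $A'$. The identity $e^{-B}A\sin\chi=e^{-B'}A'\sin\chi'$ holds near $0$, hence on $\mathbb C^2$. The four exponents $-B\pm i\chi$ and $-B'\pm i\chi'$ are even polynomials in $\omega$. Any two differ by a constant or by a polynomial of degree at least 2.

By Lemma 3, $-B+i\chi$ differs by a constant from one of $-B'\pm i\chi'$. Therefore $B=B'$ and $\chi'=\pm\chi+c$. Separating $\cos\chi$ from $\sin\chi$ gives $\sin c=0$ and $A=\pm A'$. The sign is positive because $A(0),A'(0)>0$. ∎

Next, define on $\mathbb R^3$
$$M(y)=\int e^{y\cdot x}f(dx),\qquad K=\log M,\qquad K^+(y)=\tfrac12\big(K(y)+K(-y)\big).$$
The gradient and Hessian of $K$ are the mean and covariance of a probability measure on the support of $f$. They are therefore bounded. Also, $\nabla K(0)=0$. For a unit vector $e$, let
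$$W(e)=\{v\perp e:\ v\cdot\nabla K(re)=0\text{ for all }r\in\mathbb R\},$$
and define $W^+(e)$ in the same way from $K^+$. Since $M(re)=\sum_jr^j\mu_j(e)/j!$, the volume is nondegenerate exactly when $W(e)=0$ for some $e$. We need the following fact.

**(C)** The dimension of $W(e)$ is minimal on a dense open set. On this set, each $v\in W(e)$ is the initial velocity of a curve $e(\tau)$ on the sphere along which $K(re(\tau))$ is constant for every $r$. The same holds for $W^+$ and $K^+$.

The first assertion follows from analyticity. For the second, choose functions in the family $e\mapsto K(re)$ whose differentials form a basis of the span of all the differentials at $e$. They remain a basis nearby. Every function in the family is then locally constant on their common level set, whose tangent space is $W(e)$.

We call $e$ *regular* if $\dim W^+(e)$ is minimal.

**Lemma 5.** *If $e$ is regular, then $W^+(e)=W(e)$.*

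*Proof.* The inclusion $W(e)\subset W^+(e)$ is immediate. Take $v\in W^+(e)$ and a curve as in (C). The product $M(re(\tau))M(-re(\tau))$ is independent of $\tau$, for all complex $r$. The zeros of $r\mapsto M(re(\tau))$ thus lie in a fixed discrete set. By the argument principle, their multiplicities are independent of $\tau$. The value and derivative at $r=0$ are also fixed, since $f$ is centered. By (H), $M(re(\tau))$ is independent of $\tau$. Differentiation gives $v\in W(e)$. ∎

In particular, $W(e)=0$ at every regular direction of a nondegenerate volume.

Let $T_z$ be the real vector space of derivatives of $u_z$ along tangent vectors of $Z$ at $z$. It consists of functions on $\mathbb R^2$ and has dimension at most 8. Set
$$L_1=\partial_1,\qquad L_2=\partial_2,\qquad L_0=x_1\partial_2-x_2\partial_1.$$
Translating an image changes only $t$. For an in-plane rotation $O$, equation (2) gives $u_{(R,t,D)}(Ox)=u_{(RO,\,O^Tt,\,O^TDO)}(x)$. Hence $L_ju_z\in T_z$ for $j=0,1,2$. The functions $L_1u_z$ and $L_2u_z$ are linearly independent, as their Fourier transforms show.

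We call $z$ *rigid on* a set $\Sigma\subset\mathbb R^2$ if the only solutions $(v_0,v_1,v_2)\in T_z^3$ of
$$v_0(x)=x_1v_2(x)-x_2v_1(x),\qquad x\in\Sigma,\tag{5}$$
are the multiples of $(L_0u_z,L_1u_z,L_2u_z)$. Rigidity passes to larger sets. It implies that restriction to $\Sigma$ is injective on $T_z$, as one sees by taking $v_1=v_2=0$.

For a finite set $\Sigma$ containing $0$, write $\Phi(z)=u_z|_\Sigma$. A *chart* is an embedded analytic submanifold $\mathcal N=\Phi(\mathcal O)\subset\mathbb R^\Sigma$, with $\mathcal O\subset Z$ open, such that

- $\Phi:\mathcal O\to\mathcal N$ is a submersion with connected fibers;
- restriction to $\Sigma$ is injective on $T_z$ for all $z\in\mathcal O$.

The image $u_z$ is then constant on the fibers. Thus $u_z=U(\Phi(z),\cdot)$ for an analytic function $U$ on $\mathcal N\times\mathbb R^2$, which we call the *lift*. The chart is *rigid* if every $z\in\mathcal O$ is rigid on $\Sigma$.

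We write $\mathcal H^d$ for Hausdorff measure and record one more fact.

**(A)** Let $\mathcal N,\mathcal N'$ be embedded analytic submanifolds with $\dim\mathcal N'\le\dim\mathcal N=d$. Then $\mathcal H^d$-almost every point of $\mathcal N\cap\mathcal N'$ lies in a subset that is open in both. In particular, the intersection is null if $\dim\mathcal N'<d$.

Indeed, $\mathcal N'$ is locally the zero set of an analytic map. On a connected piece of $\mathcal N$, this map vanishes either on a null set or identically. In the second case the piece is an open subset of $\mathcal N'$.

#### From Patches to Images and Volumes

**Theorem 6.** *For any two volumes and microscopes, there is a Borel map $\Lambda:\mathbb R^S\to C(\mathbb R^2)$ such that $\Lambda(u_z|_S)=u_z$ and $\Lambda(u'_z|_S)=u'_z$ for almost every $z$. Consequently, if $z$ and $z'$ have densities,*
$$\mathrm{TV}\big(\mathrm{Law}(u_z|_S),\mathrm{Law}(u'_{z'}|_S)\big)=\mathrm{TV}\big(\mathrm{Law}(u_z),\mathrm{Law}(u'_{z'})\big).$$

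*Proof.* Take $\Sigma=S$. By Proposition 8 below and the constant-rank theorem, almost all of $Z$ is covered by the domains of countably many rigid charts, in each model. Enumerate the charts of both models together. Define $\Lambda(p)$ as the lift of $p$ in the first chart of smallest dimension that contains $p$. Set $\Lambda(p)=0$ if there is no such chart.

Let $\mathcal N$ be one of the charts, with dimension $d$ and lift $U$. By (A), $\mathcal H^d$-almost every $p\in\mathcal N$ lies in no chart of lower dimension. By (A) and Proposition 9, for almost every $p\in\mathcal N$, all the $d$-dimensional charts containing $p$ have the lift $U(p,\cdot)$. Thus $\Lambda(p)=U(p,\cdot)$ almost everywhere on $\mathcal N$. Preimages of null sets under submersions are null, which proves the first claim.

Restriction and $\Lambda$ map the two pairs of laws to each other. Neither map can increase total variation, which proves the second claim. ∎

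**Theorem 7.** *Fix a nondegenerate volume $f$ and a microscope. There is a set $\Sigma\subset S$ of 23 pixels with the following property. For every volume $g$ not congruent to $f$ and every second microscope, the set $\{z:\Phi(z)\in\Phi'(Z)\}$ is null.*

*Proof.* Take $\Sigma$ from Proposition 8, in which $d=8$. Suppose that the set has positive measure. Then some rigid 8-dimensional chart $\mathcal N$ of $f$ meets $\Phi'(Z)$ in positive $\mathcal H^8$-measure.

By the area formula, the image of the set where $d\Phi'$ has rank less than 8 is $\mathcal H^8$-null. The remainder of $\Phi'(Z)$ is covered by countably many 8-dimensional charts. By (A), one of them shares an open subset with $\mathcal N$. Both $\Phi$ and $\Phi'$ are diffeomorphisms onto these charts. Proposition 9 therefore gives an analytic map $z\mapsto z'$, defined on an open set, with $u_z=u'_{z'}$.

Apply Lemma 4. Both volumes are centered, so differentiation at $\omega=0$ gives $t=t'$. Fixing $t$ and $D$, we obtain an analytic map $R\mapsto R'$ on an open subset of $SO(3)$ with $F(R\omega)=G(R'\omega)$. Equivalently,
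$$\mu_l(Re)=\mu'_l(R'e)\qquad\text{for all $l$ and all unit }e\in\mathbb R^2.\tag{6}$$

Let $\pi=(\mu_j,\mu_k)$ and $\pi'=(\mu'_j,\mu'_k)$, viewed as maps on the sphere, with $j,k$ as in (4). Choose $R_0$ in the open set such that $\pi$ is a local diffeomorphism at $R_0e_1$. The map $R\mapsto\pi(Re_1)=\pi'(R'e_1)$ has rank 2 at $R_0$. Hence $\pi'$ is a local diffeomorphism at $R_0'e_1$.

Thus $\Gamma=(\pi')^{-1}\circ\pi$ is analytic on a connected neighborhood $\mathcal V$ of $R_0e_1$, and $R'e=\Gamma(Re)$ for $(R,e)$ near $(R_0,e_1)$. It follows that
$$\Gamma(a)\cdot\Gamma(b)=a\cdot b$$
for the pairs $(a,b)=(Re_1,Re)$. Those with $e\ne e_1$ fill a nonempty open subset of $\mathcal V\times\mathcal V$. By analyticity, the identity holds on all of $\mathcal V\times\mathcal V$, so $\Gamma$ is the restriction of some $Q\in O(3)$.

By (6), $\mu_l=\mu'_l\circ Q$ on an open subset of the sphere, and hence everywhere, for all $l$. Therefore $F=G\circ Q$, a contradiction. ∎

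**Proposition 8.** *Fix any volume and microscope, and let $d=\max_z\dim T_z$. There is a set $\Sigma\subset S$, with $0\in\Sigma$ and $|\Sigma|=3d-1\le23$, such that every $z$ in an open set of full measure is rigid on $\Sigma$ and satisfies $\dim T_z=d$. If the volume is nondegenerate, then $d=8$.*

*Proof.* Let $\mathcal E_z=T_z+x_1T_z+x_2T_z$. The map $(v_0,v_1,v_2)\mapsto x_1v_2-x_2v_1-v_0$ sends $T_z^3$ onto $\mathcal E_z$ and has a nonzero kernel. Hence $\dim\mathcal E_z\le3\dim T_z-1$, with equality exactly when $z$ is rigid on $\mathbb R^2$. By analyticity, $\dim T_z=d$ on a dense set. Proposition 10 below therefore gives
$$\max_z\dim\mathcal E_z=3d-1,$$
and also $d=8$ in the nondegenerate case.

*(Restriction to the lattice.)* We claim that any $w\in\mathcal E_z$ that vanishes on $h\mathbb Z^2$ is zero. Its Fourier transform $\hat w$ is a finite measure with two parts. One is an entire function restricted to the disc $|\omega|\le\Omega$. The other is an analytic density on the boundary circle.

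The periodization of $\hat w$ over $(2\pi/h)\mathbb Z^2$ has zero Fourier coefficients, so it vanishes. All but finitely many points of the circle lie on no other translate of the circle. In a small ball about such a point, the other translates of $\hat w$ sum to an analytic function. This function vanishes on the part of the ball outside the disc, hence on the whole ball. Therefore $\hat w$ vanishes on the ball. By analyticity, both parts of $\hat w$ are zero, which proves the claim.

*(Selection of the pixels.)* Let $\delta_1,\dots,\delta_8$ be an analytic frame on $Z$ that is invariant under translations of $t$. For $m\in\mathbb Z^2$, form the row of length 24
$$a_m(z)=\Big(\delta_iu_z(x),\ (x_1-t_1)\delta_iu_z(x),\ (x_2-t_2)\delta_iu_z(x)\Big)_{1\le i\le8}\quad\text{at }x=hm.$$
By the claim, these rows have rank $\dim\mathcal E_z$ at $z$.

Let $\mathbb K$ be the fraction field of the ring of analytic functions on $Z$. Rank over $\mathbb K$ equals maximal pointwise rank, so the rows have rank $3d-1$ over $\mathbb K$. For $k\in\mathbb Z^2$, the substitution $t\mapsto t-hk$ is an automorphism of $\mathbb K$ that sends $a_m$ to $a_{m+k}$. By translating a basis, we see that the rows with $m\in\mathbb N_0^2$ already have rank $3d-1$.

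Order $\mathbb N_0^2$ by total degree and then lexicographically. Call $m$ a *pivot* if $a_m$ is not in the $\mathbb K$-span of the earlier rows. There are $3d-1$ pivots. If $m$ is not a pivot, then neither is $m+k$ for $k\in\mathbb N_0^2$, because the order is translation invariant. Thus all $(m_1+1)(m_2+1)$ indices that lie coordinatewise below a pivot $m$ are pivots. The set $\Sigma=\{hm:m\text{ is a pivot}\}$ therefore contains $0$ and lies in $S$.

Outside the zero set of a nonzero analytic minor, $\mathcal E_z|_\Sigma$ has dimension $3d-1$. This forces $\dim T_z=d$ and leaves a one-dimensional space of solutions of (5). ∎

**Proposition 9.** *Let $\mathcal N$ be a rigid chart. Let $\mathcal N'$ be any chart on the same pixels, possibly for another volume and microscope. Their lifts agree on every subset that is open in both.*

*Proof.* Define vector fields on $\mathcal N$ by $X_j(p)=(L_jU(p,\cdot))|_\Sigma$. They are tangent to $\mathcal N$ because $L_ju_z\in T_z$. The chain rule gives
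$$X_jU=L_jU,\tag{7}$$
where $X_j$ acts on $p$ and $L_j$ acts on $x$. Hence $[X_i,X_j]U=(L_jL_i-L_iL_j)U$. The functions $U(\cdot,x)$, $x\in\Sigma$, are the ambient coordinates, so
$$[X_1,X_2]=0,\qquad[X_0,X_1]=X_2.\tag{8}$$
The fields $X_1,X_2$ are pointwise independent, since restriction is injective on $T_z$. The same statements hold for the fields $X_j'$ on $\mathcal N'$.

On the common open subset, each $X_j'(p)$ is tangent to $\mathcal N$ and is thus the restriction of an element of $T_z$. By definition, $X_0'=x_1X_2'-x_2X_1'$ at every pixel. Rigidity gives $X_j'=\lambda X_j$ for $j=0,1,2$, with a smooth nonvanishing function $\lambda$. The relations (8) for the primed fields become
$$\lambda(X_1\lambda)X_2-\lambda(X_2\lambda)X_1=0,$$
$$\lambda^2X_2+\lambda(X_0\lambda)X_1-\lambda(X_1\lambda)X_0=\lambda X_2.$$
The first gives $X_1\lambda=0$, and the second then gives $\lambda=1$.

For small $x\in\mathbb R^2$, let $p(s)$ be the integral curve of $x_1X_1+x_2X_2$ that starts at $p$. By (7), $U(p(s),(1-s)x)$ is constant in $s$. Hence $U(p,x)$ is the coordinate of $p(1)$ at the pixel $0$. The same formula gives $U'(p,x)$. The lifts thus agree for small $x$, and for all $x$ by analyticity. ∎

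**Proposition 10.** *Suppose that $D$ has distinct eigenvalues $d_1,d_2$ with $d_j/\kappa>0$, and that $R$ maps its unit eigenvectors to regular directions. Then $z=(R,t,D)$ is rigid on $\mathbb R^2$. If $f$ is nondegenerate, then also $\dim T_z=8$. These $z$ form a nonempty open set.*

*Proof.* The last claim holds because the regular directions are open and dense. Rigidity on $\mathbb R^2$ is preserved when the image is translated or rotated. We may thus assume that $t=0$, that $D=\mathrm{diag}(d_1,d_2)$, and that $R$ has columns $r_1,r_2,r_3$ with $r_1,r_2$ regular.

Continue the Fourier transform of $v\in T_z$ analytically from the interior of the aperture, and put $\omega=iy$ with $y\in\mathbb R^2$. Write $r=|y|$. The result has the form
$$V=e^\psi(q\cos\chi+\gamma\sin\chi),\qquad\gamma(y)=\ell(y)+(b\times Ry)\cdot\nabla K(Ry),\tag{9}$$
where now
$$\psi(y)=K(Ry)-B(-r^2),\qquad\chi(y)=\kappa_0-d_1y_1^2-d_2y_2^2+\kappa r^4.$$
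The real quadratic form $q$, the real linear form $\ell$, and the vector $b\in\mathbb R^3$ parametrize the variations of $D$, $t$, and $R$.

If $V=0$, then $q=\gamma=0$ by Lemma 3. Since $\nabla K(0)=0$, this gives $\ell=0$, and then $b\times r_j\in W(r_j)$ for $j=1,2$. For nondegenerate $f$ it follows that $b=0$, so $\dim T_z=8$.

Now let $f$ be arbitrary and let $(v_0,v_1,v_2)$ solve (5) on $\mathbb R^2$. Denote the corresponding data in (9) by $q_j,\gamma_j,\ell_j,b_j$. Then $V_0=\partial_1V_2-\partial_2V_1$. Write $\mathbf q=(q_1,q_2)$ and $\boldsymbol\gamma=(\gamma_1,\gamma_2)$. We use the notation $a\wedge c=a_1c_2-a_2c_1$ and $\operatorname{curl}a=\partial_1a_2-\partial_2a_1$.

After multiplication by $e^{B(-r^2)}$, the coefficients of $\cos\chi$ and $\sin\chi$ in this identity are entire of exponential type. Lemma 3 separates them and gives
$$\operatorname{curl}\mathbf q+\nabla\psi\wedge\mathbf q+\nabla\chi\wedge\boldsymbol\gamma=q_0,\tag{10}$$
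$$\operatorname{curl}\boldsymbol\gamma+\nabla\psi\wedge\boldsymbol\gamma-\nabla\chi\wedge\mathbf q=\gamma_0.\tag{11}$$
It suffices to prove that $\mathbf q=0$ and $\boldsymbol\gamma=\lambda y$ for a constant $\lambda$, since this means $v_j=-\lambda L_ju_z$.

*Step 1: The defocus variations vanish.* Let $r\to\infty$. The first two derivatives of $K$ are bounded, so each $\gamma_j$ and $\operatorname{curl}\boldsymbol\gamma$ is $O(r)$. Moreover,
$$\nabla\psi=\varepsilon y+O(1),\qquad\nabla\chi=ky+O(r),$$
where $\varepsilon$ is a real polynomial in $r^2$ and $k=4\kappa r^2$. Equations (10) and (11) give
$$\varepsilon\,(y\wedge\mathbf q)+k\,(y\wedge\boldsymbol\gamma)=O(r^2),\qquad\varepsilon\,(y\wedge\boldsymbol\gamma)-k\,(y\wedge\mathbf q)=O(r^3).$$
Solving this linear system, we find
$$y\wedge\mathbf q=O\big(r^3/\sqrt{\varepsilon^2+k^2}\big)=O(r).$$
The left side is a cubic form, so it is zero. Hence $\mathbf q=\alpha(y)y$ for a linear form $\alpha$.

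As $r\to0$, every term of (10) other than $\operatorname{curl}\mathbf q$ is $O(r^2)$. The linear form $\operatorname{curl}\mathbf q=\nabla\alpha\wedge y$ must then vanish. Therefore $\mathbf q=0$.

*Step 2: Removal of the expected solution.* Equation (10) now reads $\nabla\chi\wedge\boldsymbol\gamma=q_0$. We have $\partial_j\chi=2y_jw_j(r)$, where the two polynomials $w_j=2\kappa r^2-d_j$ are linearly independent.

Since $d_j/\kappa>0$, the gradient $\nabla\chi$ vanishes at a nonzero point of each coordinate axis. Thus $q_0$ is a multiple of $y_1y_2$. On the other hand, $\nabla\chi\wedge y=2(d_2-d_1)y_1y_2$. Subtracting a suitable $\lambda y$ from $\boldsymbol\gamma$, which changes only $\ell_1$ and $\ell_2$, we obtain
$$y_1w_1\gamma_2=y_2w_2\gamma_1.\tag{12}$$
It remains to show that (12) forces $\boldsymbol\gamma=0$.

*Step 3: The even parts vanish.* The multipliers in (12) are odd in $y$. Hence the even parts
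$$\gamma_j^+(y)=(b_j\times Ry)\cdot\nabla K^+(Ry)$$
also satisfy (12). Let $I$ be an open arc of unit vectors $a\in\mathbb R^2$ such that $Ra$ is regular and $a_1a_2\ne0$. There are two cases.

- *(When $W^+\ne0$ at regular directions.)* Fix $a\in I$. The functions $r\mapsto v\cdot\nabla K^+(rRa)$, with $v\perp Ra$, span a space of dimension at most one. So $\gamma_j^+(ra)=c_j\nu(r)$ for constants $c_j$ and one nonzero analytic function $\nu$. Equation (12) gives $a_1c_2w_1=a_2c_1w_2$, whence $c_1=c_2=0$. Thus $\gamma_1^+$ and $\gamma_2^+$ vanish on an open sector, and so everywhere.

- *(When $W^+=0$ at regular directions.)* By (12), $\gamma_1^+$ vanishes on the axis $y_1=0$. Hence $b_1\times r_2\in W^+(r_2)=0$, so $b_1=\beta_1r_2$. Likewise, $b_2=\beta_2r_1$. With $\eta(y)=r_3\cdot\nabla K^+(Ry)$, we get $\gamma_1^+=-\beta_1y_1\eta$ and $\gamma_2^+=\beta_2y_2\eta$. Equation (12) becomes
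$$y_1y_2\,\eta\,(\beta_2w_1+\beta_1w_2)=0.$$
The analytic function $\eta$ is nonzero because $r_3\notin W^+(r_1)$. Therefore $\beta_1=\beta_2=0$.

*Step 4: Conclusion.* In both cases, $b_j\times Ra\in W^+(Ra)$ for $a\in I$ and $j=1,2$. By Lemma 5, these vectors lie in $W(Ra)$. Hence $\gamma_j=\ell_j$ on an open sector, and so everywhere. Restrict (12) to a ray with direction $a$. The independence of $w_1$ and $w_2$ gives $a_1\ell_2(a)=a_2\ell_1(a)=0$. Since $a$ is arbitrary, $\boldsymbol\gamma=0$. ∎

### Information on the Assumptions

**Proposition 11.** *A volume of the form $f=\sum_kc_k\,\beta(\cdot-a_k)$, with finitely many terms, is nondegenerate in each of the following cases:*

1. *$\beta(x)=\beta_0(x_1)\beta_0(x_2)\beta_0(x_3)$, with $\beta_0$ integrable and compactly supported, as for voxels and B-splines;*
2. *$\beta$ is a rotation-invariant volume, possibly a point mass, the $c_k$ are positive, and the $a_k$ are not collinear.*

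*Proof.* Center $f$ and suppose that it is degenerate. By (C), there is a nonconstant curve $e(\tau)$ on the sphere, avoiding the coordinate planes, along which the entire function $r\mapsto M(re(\tau))$ is constant.

In the first case, the Laplace transform of $\beta_0$ has a zero $\zeta_0$, since otherwise (H) would make $\beta_0$ a point mass. We have $\zeta_0\ne0$ because $M(0)>0$. The three numbers $\zeta_0/e_i(\tau)$ are zeros of one fixed nonzero entire function, and they depend continuously on $\tau$. They are therefore constant, a contradiction.

In the second case, we cancel the radial factor of $M$ and find that the measure $\sum_kc_k\delta_{e(\tau)\cdot a_k}$ is constant. By continuity, each $e(\tau)\cdot a_k$ is constant. The $a_k$ span at least a plane, so $e(\tau)$ takes at most two values, again a contradiction. ∎

**Proposition 12.** *There are two noncongruent, centered, bounded volumes and one bounded pose density under which their projections have the same law.*

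*Proof.* Let $\beta$ be a bounded radial volume supported in the ball of radius $1/4$. Set
$$f=\beta(\cdot-e_1)+\beta(\cdot+e_1),\qquad g=\beta(\cdot-2e_2)+\beta(\cdot+2e_2).$$
Let $\nu=Re_3$ be the viewing direction, and let the in-plane angle be uniform given $\nu$. Each projection consists of two copies of the projection of $\beta$, placed at opposite points in a uniformly distributed direction. Their squared distance from the origin is $1-\nu_1^2$ for $f$ and $4(1-\nu_2^2)$ for $g$.

Choose $\nu$ in the positive octant so that these two quantities are independent and uniform on $[0.85,0.95]$. This is possible because then $\nu_1^2+\nu_2^2\le0.9375$. All three coordinates of $\nu$ stay away from zero, so the pose density is bounded. The two projection laws coincide. ∎

The laws remain equal after the same independent shifts, CTFs, and noise are applied. Since this pose law is absolutely continuous, the two projection laws under Haar measure are not mutually singular either.

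**Proposition 13.** *Fix a microscope and any $N\le8$ distinct pixels $x^1,\dots,x^N$. There are noncongruent nondegenerate volumes, each with its own bounded parameter density, whose values on these pixels have the same law.*

*Proof.* Fix $z=(I,0,D)$. Let $J_j$ be the differential at $z$ of the value at the pixel $x^j$. It depends linearly on $f$. It annihilates the tangent vector $\rho_j$ that rotates the image about $x^j$, and the $\rho_j$ are pairwise nonparallel.

We claim that finite signed combinations of point masses realize every choice of covectors $J_j\in\rho_j^\perp$. Suppose that tangent vectors $\tau_j$ satisfy $\sum_jJ_j(\tau_j)=0$ for every point mass. After subtracting a multiple of $\rho_j$, we may assume that $\tau_j$ has no in-plane rotation component. For the point mass at $(a,a_3)\in\mathbb R^2\times\mathbb R$, the relation reads
$$\int_{|\omega|\le\Omega}e^{-B}e^{-i\omega\cdot a}\sum_je^{i\omega\cdot x^j}\big[q_j\cos\chi-i(\ell_j+a_3m_j)\sin\chi\big]\,d\omega=0.$$
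Here the quadratic form $q_j$ and the linear forms $\ell_j,m_j$ encode the defocus, shift, and tilt components of $\tau_j$. Fourier uniqueness, Lemma 3, and the independence of distinct exponentials over the polynomials give $q_j=\ell_j=m_j=0$. The claim follows by duality.

The covectors $J_j\in\rho_j^\perp$ can be chosen linearly independent. For $N\le7$, choose them one at a time. For $N=8$, start with $J_1(\rho_8)\ne0$, so that the first seven do not span $\rho_8^\perp$.

Some $N\times N$ minor is thus a nonzero polynomial in the weights of finitely many atoms. Add atoms to make them noncollinear, and choose positive weights at which the minor is nonzero. By Proposition 11, the resulting volume $f$ is nondegenerate, and its pixel map is a submersion at $z$.

Obtain $g$ by slightly increasing one weight. It is nondegenerate and has a different mass. Complete both pixel maps by the same $8-N$ coordinates to local diffeomorphisms near $z$. If the change of weight is small, their images contain a common closed ball. Pulling back the uniform law on this ball gives the two required densities. ∎
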